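# Estimating Learnability under Moment Assumptions: Iterated Logarithms Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before collecting a large dataset, one would like to know how well the best linear predictor on $d$ given features would perform. Kong and Valiant showed that, for least squares, this "learnability" can be estimated from polynomially fewer examples than learning requires. They asked what happens for other losses, and for classification with general data. We determine the answer for convex Lipschitz losses, arbitrary labels, and features with bounded second and fourth moments.

- We prove a tower-type lower bound. For every $j$ there is a norm bound under which estimating the optimal hinge or logistic risk to constant accuracy needs $d/\log^{(j)}d$ examples. Here $\log^{(j)}$ is the $j$-fold logarithm.
- We give an estimator whose sample size has the same form. It runs accelerated gradient descent with a random complex weight on each example.
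- When the fourth-moment bound is at least $\varepsilon^{-3}$, the number of logarithms is determined up to a constant factor. Accuracy $\varepsilon$ over the unit ball takes $d/\log^{(\Theta(1/\varepsilon))}d$ examples for the worst loss. With $d$ examples, the minimax error is $(\log^* d)^{-\Theta(1)}$.

## 1 Introduction

Choosing between feature sets, or deciding whether more data is worth buying, depends on the risk of the best predictor in a class. This is a single number, so estimating it may be much cheaper than finding the predictor. For linear predictors on $d$ features of unit variance, learning takes order $d$ examples. The interesting range for estimation is therefore

$$\boxed{\,n:=\#\text{examples}\ \le\ d:=\#\text{features}\,}$$

Least squares is well understood in this range. With known covariance, order $\sqrt d$ examples suffice [8, 9]. With unknown covariance, Kong and Valiant [9] obtain accuracy $\varepsilon$ from $d^{1-\Theta(\sqrt\varepsilon)}$ examples and prove a matching lower bound. Their features are linear images of independent variables with bounded fourth moments, and their labels follow a linear model.

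Their classification results need Gaussian features and a correctly specified logistic model. In [9, §1.4] they pose the extension to more general losses and settings. They also suggest that strong results for classification will need stringent assumptions. We study the resulting problem:

> *If only a few moments of the features are bounded and the labels are arbitrary, how much cheaper than learning is it to estimate the optimal convex risk?*

The saving turns out to be unbounded as $d$ grows, but it is only an iterated logarithm of $d$. Our results are as follows.

• **A tower-type lower bound (Section 3).** We build two families of distributions from a chain of $T$ hidden directions. Their optimal risks differ, but each link of the chain weakens the available signal by one exponential. The bound applies to every nontrivial nonnegative convex Lipschitz margin loss, and to estimators with unlimited computation.

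• **An estimator with complex weights (Section 4).** We multiply each stochastic gradient by an independent weight $1\pm i$. The sampling noise remains large, but it becomes approximately a circular complex Gaussian, which does not bias analytic functions. Each gradient step costs a bounded number of exponentials.

• **Sample complexity and minimax error (Section 5).** The two bounds give the optimal number of logarithms. They also show that consistent estimation is possible when $n=d$, but only at a rate polynomial in $1/\log^*d$.

## 2 Preliminaries and Problem Formulation

We write $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. Set $\log^{(0)}d=d$ and $\log^{(j+1)}d=\max\{1,\log(\log^{(j)}d)\}$. Let $\log^*d$ be the least $j$ with $\log^{(j)}d=1$. The $j$-fold exponential is $\exp^{(j)}$.

**Assumption 1 (Moments).** For a parameter $\kappa\ge1$, the law $P$ of $(x,y)\in\mathbb R^d\times\mathcal Y$ satisfies
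$$\mathbb E\langle u,x\rangle^2\le1,\qquad \mathbb E\langle u,x\rangle^4\le\kappa\qquad\text{for all unit vectors }u.$$
We denote this class by $\mathcal P(d,\kappa)$.

**Assumption 2 (Loss).** For each $y$, the function $\ell(\cdot,y)$ is convex and $1$-Lipschitz, and $|\ell(0,y)|\le1$.

For $B\ge1$, the quantity to be estimated is
$$\mathrm{OPT}_B(P)=\min_{\|w\|\le B}\mathbb E\,\ell(\langle w,x\rangle,y).$$
The *sample complexity* $n^*$ is the least $n$ for which some estimator, given $n$ i.i.d. examples from any $P\in\mathcal P(d,\kappa)$, is within $\varepsilon$ of $\mathrm{OPT}_B(P)$ with probability at least $2/3$.

A *classification loss* has the form $\ell(u,y)=\phi(yu)$ with $y\in\{\pm1\}$. Here $\phi\ge0$ is convex and $1$-Lipschitz, and $\inf\phi<\phi(0)\le1$. Examples are the hinge loss, the logistic loss and $\phi(u)=|1-u|$.

## 3 Lower Bounds via a Chain of Hidden Directions

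Our main result limits what any estimator can save.

**Theorem 1 (Tower-type lower bound).** For every classification loss $\phi$ there are $c,T_0>0$, depending only on $\phi$, with the following property. Suppose the integers $T$ and $n$ satisfy
$$T_0\le T\le\min\{cB,\ cB^{4/7}\kappa^{1/7},\ \log^*d\},\qquad n\le\frac{d}{(T+\log^{(T)}d)^{70}}.$$
Then, for every estimator using $n$ examples, some $P\in\mathcal P(d,\kappa)$ makes its error exceed $c$ with probability at least $2/5$.

In particular, the polynomial savings known for least squares are impossible here, even when $\kappa=1$. Once $B$ is a large enough constant, one cannot even save a factor of $\log\log d$.

We now describe the idea. The proof is in Appendices A and B. Split the coordinates into $T$ blocks and hide a unit vector $v_k$ in block $k$. Let $a_k$ be the predictor's coefficient along $v_k$. Half of the examples reward a large $a_1$. The others are *links*, and a link of type $k$ has margin approximately
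$$\alpha(a_k+a_{k+1})+\beta(a_k-a_{k+1}).$$
Here $\beta$ is usually $\pm1$ and $\alpha$ is usually $0$, so a link pushes $a_{k+1}$ towards $a_k$. The last link either pushes $a_T$ towards zero or leaves it free. This choice changes the optimal risk by a constant.

Rare large values allow $\alpha$ and $\beta$ to share their first $K$ moments, with a fourth moment that does not grow with $K$. If they had the same law, the link would carry no information about the sign of $v_{k+1}$. We show that when $v_k$ is known only to correlation $r$, the two laws can be distinguished only with advantage $\exp(-r^{-c})$ per example. The correlation attainable with $v_{k+1}$ is then exponentially small too. Iterating gives the tower.

## 4 Upper Bounds via Complex-Weighted Gradient Descent

Rescale so that $B=1$ and $\ell(0,y)=0$, and let the target accuracy be of order $1/T$. Convolve the loss with a band-limited kernel of width $1/T$. This gives a convex function $f_y$ that extends to an entire function. Put $g_y=f_y'$, and define
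$$\mathcal L(w)=\mathbb Ef_y(\langle w,x\rangle),\qquad F_\lambda(w)=\mathcal L(w)+\tfrac\lambda2(\|w\|^2-1).$$

Run $T$ steps of Nesterov's accelerated method on $F_\lambda$ from the origin. Its query points $w_0,\dots,w_{T-1}$ and its output $w_T$ have the form
$$w_t=\sum_{s<t}c_{ts}\nabla\mathcal L(w_s),\tag{4.1}$$
with real coefficients depending only on $T$ and $\lambda$. Our estimator imitates this recursion in $\mathbb C^d$. Transposes below do not conjugate.

> **Complex-weighted estimator.** Replace $x$ by $0$ whenever $\|x\|>T\sqrt d$. Split the data into batches $0,\dots,T$ of size $b$. Draw independent uniform weights $\zeta_j\in\{1+i,1-i\}$ and independent $\gamma_t,\gamma_t'\sim N(0,I_d)$. Let $\Pi$ clip the imaginary part of a complex number to $[-R,R]$, where $R=(\log^{(3)}d)^4$.
>
> For each $\lambda\in\{1/T,2/T,\dots,1\}$, compute
> $$W_t=\sum_{s<t}c_{ts}G_s,\qquad G_t=\frac1b\sum_{j\in\text{batch }t}\zeta_j\,g_{y_j}\big(\Pi(W_t^\top x_j)\big)x_j+\frac{\gamma_t+i\gamma_t'}{\sqrt d},$$
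> $$\widehat F_\lambda=\mathrm{Re}\Big[\frac1b\sum_{j\in\text{batch }T}f_{y_j}\big(\Pi(W_T^\top x_j)\big)+\frac\lambda2(W_T^\top W_T-1)\Big].$$
> Return $\max_\lambda\widehat F_\lambda$.

**Theorem 2 (Upper bound).** There is an absolute constant $C$ such that, under Assumptions 1 and 2 with $\kappa\le\sqrt d$, for all $B\ge1$ and $\varepsilon\in(0,1)$,
$$n^*\le C\Big(\frac B\varepsilon\Big)^2\frac{d}{\log^{(\lceil CB/\varepsilon\rceil)}d}.$$

The iterate $W_t$ is far from $w_t$. However, $\mathbb E\zeta=1$ and $\mathbb E\zeta^2=0$, and we show that $W_t-w_t$ is close to a circular Gaussian vector. For a circular Gaussian scalar $Z$, the mean value property gives $\mathbb Eg_y(u+Z)=g_y(u)$. Thus the noise creates almost no bias.

The price is variance. The function $g_y$ can grow exponentially in the imaginary direction, so the noise level is exponentiated at each step. Theorem 1 shows that no estimator avoids a loss of this kind. The proof of Theorem 2 is in Appendix C.

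## 5 Sample Complexity and Minimax Error

Combining the theorems gives the following statements. In parts (a) and (c), the loss is $\ell(u,y)=|y-u|$ with $|y|\le1$, and $B=1$.

**Corollary 1.**

(a) Fix a sufficiently small $\varepsilon$ and any $\kappa\ge\varepsilon^{-3}$. For all large $d$,
$$\frac d{\log^{(\lfloor c/\varepsilon\rfloor)}d}\ \le\ n^*\ \le\ \frac d{\log^{(\lceil C/\varepsilon\rceil)}d}.$$

(b) Fix a classification loss and a sufficiently small accuracy. For all sufficiently large fixed $B$ and any fixed $\kappa\ge B^3$, the same bounds hold with $\lfloor cB\rfloor$ and $\lceil CB\rceil$ logarithms. Here $c,C$ depend on the loss and the accuracy.

(c) Let $n=d$ be large and $1\le\kappa\le\sqrt d$. The best accuracy attainable with probability $2/3$ lies between $(\log^*d)^{-72}$ and $C/\log^*d$.

For an arbitrary fixed $\kappa\ge1$, the lower bounds in (a) and (b) hold with order $\varepsilon^{-4/7}$ and $B^{4/7}$ logarithms. In that case we determine the number of logarithms only up to a polynomial.

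## 6 Related Works

**Estimating learnability:** Dicker [8] and Verzelen and Gassiat [18] study explained variance in linear models. The work of Kong and Valiant [9] is the closest to ours. They also prove an $\Omega(d)$ lower bound when the covariance and the predictor's norm are unrestricted. With both bounded, as here, their lower bounds are polynomially smaller than $d$. Chen, Liu and Mukherjee [7] obtain $\sqrt n$-consistent estimates of signal strength in correctly specified generalized linear models with $n\asymp d$, mainly under Gaussian designs. Corollary 1(c) shows how different the agnostic problem is.

**Testing halfspaces:** Distribution-free testing of halfspaces from samples is as hard as learning them [3, 6]. Those results concern the zero-one loss without a norm bound, and they do not apply to a norm-bounded convex risk.

**Lower bound techniques:** Moment-matching priors are a standard tool for nonsmooth functionals [5, 12]. Lemma 1 is a finite version of Stieltjes' observation that heavy-tailed laws need not be determined by their moments. Our chain resembles the worst-case functions of first-order optimization [13]. Gaussian side observations and concentration of the free energy are used in low-rank matrix estimation [11]. Lindeberg comparisons of free energies appear in [10], and second-moment bounds for spiked models in [19]. Our contribution is the induction that combines these tools to gain one exponential per link. A $\log^*$ dependence also occurs in private learning [1], where it comes from Ramsey theory.

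**Removing noise with complex variables:** Cancelling Gaussian measurement error with imaginary noise is due to Stefanski [16]; see also [15]. The weights $1\pm i$ achieve this without knowledge of the noise covariance. Smoothing followed by acceleration is Nesterov's technique [14].

## 7 Conclusion and Future Directions

Under moment assumptions, estimating the optimal convex risk is asymptotically cheaper than learning, but only by an iterated logarithm. Two questions remain. For constant $\kappa$, the number of logarithms lies between order $\varepsilon^{-4/7}$ and order $\varepsilon^{-1}$, and we do not know the right exponent. Also, our upper bound uses the fourth moment to make the noise Gaussian, so it does not cover features with only a bounded covariance.

## References

[1] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

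[2] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

[3] E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. *STOC*, 2021.

[4] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[5] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[6] X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, R. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.

[7] X. Chen, L. Liu, R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.

[8] L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.

[9] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018. arXiv:1805.01626.

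[10] S. Korada, A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inf. Theory*, 2011.

[11] M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Relat. Fields*, 2019.

[12] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.

[15] S. Novick, L. Stefanski. Corrected score estimation via complex variable simulation extrapolation. *J. Amer. Statist. Assoc.*, 2002.

[16] L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods*, 1989.

[17] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

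[18] N. Verzelen, E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.

[19] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 2018.

## Organization of the Appendix

1. Appendix A constructs the moment-matching laws.
2. Appendix B proves Theorem 1.
3. Appendix C proves Theorem 2.
4. Appendix D proves Corollary 1.

## A Two Laws with Many Equal Moments

**Lemma 1.** For all integers $K\ge1$ and $M\ge3$ there are symmetric laws $\mu,\nu$ on $[-MK^2,MK^2]$ with these properties:

- Their moments agree up to order $2K$.
- Their second moments are at most $C$, and their fourth moments are at most $CM^2$.
- $\mu(\{\pm1\})\ge1/2$ and $\mathbb E_\nu|\alpha|\le48/M$.

**Proof.** Take nodes $z_0=1$ and $z_j=M^2j^4$ for $1\le j\le K$. By Lagrange interpolation, every polynomial $p$ of degree at most $K$ satisfies
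$$p(0)=\sum_{j=0}^K\omega_jp(z_j),\qquad\omega_j=\prod_{i\ne j}\frac{z_i}{z_i-z_j}.\tag{A.1}$$
Clearly $\omega_0\ge1$. For $j\ge1$, with products over $i\in\{1,\dots,K\}\setminus\{j\}$,
$$|\omega_j|=\frac1{z_j-1}\prod_i\frac{i^2}{|i^2-j^2|}\prod_i\frac{i^2}{i^2+j^2}\le\frac{2^{3-j}}{M^2}.$$
Indeed, the first product equals $2(K!)^2/((K-j)!(K+j)!)\le2$. In the second, each factor with $i<j$ is at most $1/2$.

Taking $p=1$ gives $S:=\sum_j(\omega_j)_+=1+\sum_j(\omega_j)_-\in[1,2]$. Let $\mu$ give mass $(\omega_j)_+/S$ to the pair $\{\pm\sqrt{z_j}\}$. Let $\nu$ give that pair mass $(\omega_j)_-/S$, and give mass $1/S$ to $0$. Split each pair's mass equally.

Odd moments vanish, and even moments up to order $2K$ agree by (A.1). The remaining claims follow from the bounds on $\omega_j$, using $\sum_j j^22^{3-j}\le48$. ∎

## B Proof of Theorem 1

### B.1 Rows, links and probes

Fix integers $T\le M\le\log\log m$, with $T$ larger than a suitable absolute constant. Put $K_{T+1}=m$. For $k=T,\dots,1$, set
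$$K_k=M+\lceil5\log K_{k+1}\rceil,\qquad L_k=2K_k^4,\qquad s_k=2^{1-k}K_k^{-20}.$$
Then $M\le K_1\le\dots\le K_T\le6\log m$. Hence every $L_k$ and every $1/s_k$ is at most $(\log m)^C$. We also have
$$2s_k\le s_{k-1},\qquad e^{-8K_{k-1}}\le s_k^2,\qquad K_1\le2M+10\log^{(T)}m.\tag{B.1}$$
The last bound follows by induction, since $\log(2M+10u)\le\log(12M)+\log u$ for $u\ge1$. Throughout, assume
$$n\le mK_1^{-22}.\tag{B.2}$$

Let $v_1,\dots,v_T$ be independent uniform unit vectors in $\mathbb R^m$. A *row* with *amplitude* $\theta\in\mathbb R^T$ is the observation $(\theta_jv_j+\gamma_j)_{j\le T}$, where the $\gamma_j\sim N(0,I_m)$ are fresh noise. Amplitudes of different rows are independent of each other and of the $v_j$. Let $\mu_k,\nu_k$ come from Lemma 1 with parameters $K_k,M$. We use the following rows.

- An *anchor* has amplitude $Me_1$.
- A *link of type $k<T$* has amplitude $M(\alpha+\beta)e_k+M(\alpha-\beta)e_{k+1}$, where $\beta\sim\mu_k$ is independent of $\alpha$.
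- A *link of type $T$* has amplitude $M\alpha e_T$.
- A *probe of strength $s$ in block $j$* has amplitude $\sqrt{sm}\,e_j$. Probes are used only in the analysis.

A link of type $k$ is a *$\nu$-link* if $\alpha\sim\nu_k$, and a *$\mu$-link* if $\alpha\sim\mu_k$. In both versions the amplitude is symmetric, $\|\theta\|\le L_k$, and $\mathbb E\|\theta\|^4\le CM^6$. The two versions have the same joint moments up to order $2K_k$.

A collection $X$ of rows is *$k$-admissible* if it consists of:

- $n$ anchors;
- at most $n$ links of each type, each in a specified version;
- probes in blocks $j\ge k$, of total strength at most $s_k$.

Let $Z(X)$ be the density of $X$ with respect to pure noise. Let $\mathsf F(X)=\mathbb E\log Z(X)$, which is the Kullback–Leibler divergence from pure noise. Draw $\tilde v$ from the posterior of $v$ given $X$, and put $R_j=\langle v_j,\tilde v_j\rangle$. Given $X$, the vectors $v$ and $\tilde v$ are independent posterior samples.

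**Proposition 1.** For every $k\le T$ and every $k$-admissible $X$,
$$\mathbb P\big(|R_j|>10\sqrt{s_k}\big)\le e^{-m^{1/4}}\qquad\text{for all }j\ge k.\tag{B.3}$$

### B.2 Three auxiliary lemmas

**Lemma 2 (Changing one link).** Suppose $X$ satisfies (B.3). Append one link of type $k$, in either version. The two resulting laws are within $e^{-9K_k}$ in total variation, and their values of $\mathsf F$ differ by at most $e^{-8K_k}$.

**Proof.** Write $K=K_k$ and $L=L_k$. Let $p,p'$ be the two amplitude laws. Given $X$, the new row has the following density with respect to noise:
$$\Lambda(\gamma)=\mathbb E\Big[\int\exp\Big(\sum_j\theta_j\langle v_j,\gamma_j\rangle-\tfrac12\|\theta\|^2\Big)dp(\theta)\ \Big|\ X\Big].$$
Define $\Lambda'$ in the same way from $p'$. With norms taken under the noise law,
$$\mathbb E\|\Lambda-\Lambda'\|_2^2=\mathbb E\iint\exp\Big(\sum_j\theta_j\tilde\theta_jR_j\Big)\,d(p-p')(\theta)\,d(p-p')(\tilde\theta).$$

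Only $j\in\{k,k+1\}$ contribute. Outside an event of probability $2e^{-m^{1/4}}$, the exponent has absolute value at most $10L^2\sqrt{s_k}\le40/K^2$. The Taylor terms of degree less than $K$ integrate to zero, and the remainder is at most $e^{-20K}$. On the exceptional event the integrand is at most $e^{L^2}$. Therefore
$$\mathbb E\|\Lambda-\Lambda'\|_2^2\le4e^{-20K}+8e^{L^2-m^{1/4}}\le e^{-18K}.$$
This proves the total variation bound.

By the chain rule, the two values of $\mathsf F$ differ by $\mathbb E\,\mathbb E_\gamma[\Lambda\log\Lambda-\Lambda'\log\Lambda']$. Jensen's inequality and $\mathbb E\theta=0$ give $\log\Lambda\ge-L^2/2$. Also $\mathbb P_\gamma(\log\Lambda>u)\le e^{-u}$. Thus $\|\log\Lambda\|_2\le L^2/2+\sqrt2$, and the same holds for $\Lambda'$. Now use
$$|a\log a-a'\log a'|\le|a-a'|\,(1+|\log a|+|\log a'|)$$
and Cauchy–Schwarz. The difference is at most $e^{-9K}(L^2+4)\le e^{-8K}$. ∎

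**Lemma 3 ($\mu$-links cut the chain).** Let $X$ be $k$-admissible. If $k\ge2$, suppose all its links of type $k-1$ are $\mu$-links. Let $Y$ be an additional probe of strength $s_k$ in a block $j\ge k$. Then
$$\mathsf F(X,Y)-\mathsf F(X)\le9ms_k^2+1.$$

**Proof.** Split every row into a left part (blocks below $k$) and a right part. The left part of $Y$ is pure noise, so the left part of $(X,Y)$ has divergence at most $\mathsf F(X)$. By the chain rule, it suffices to bound the expected divergence of the right part given the left part.

By convexity, further conditioning can only increase this quantity. We condition on all left directions, noises and amplitudes, and on each link's right amplitude up to sign.

The right amplitude of link $i$ is now $\epsilon_ia_i$, with $a_i$ fixed and the $\epsilon_i$ independent uniform signs. To see this, consider the three cases:

- For types at least $k$, the amplitude is symmetric and its left part is zero.
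- For type $k-1$, exchanging the i.i.d. variables $\alpha,\beta$ fixes the left amplitude and negates the right one.
- For smaller types, $a_i=0$.

The right directions remain independent and uniform. Let $\sigma_j$ be the total probe strength in block $j\ge k$, counting the anchors as probes if $k=1$. Since $nM^2/m\le s_1$, we have $\sum_j\sigma_j\le3s_k$.

Put $h_i=(a_{ij}^2)_{j\ge k}$. The inner product $U$ of two independent uniform unit vectors satisfies $\mathbb Ee^{tU}\le e^{t^2/2m}$. With independent copies $U_j$ of $U$, the conditional chi-square divergence from noise satisfies
$$1+\chi^2=\mathbb E\exp\sum_{j\ge k}U_j\Big(m\sigma_j+\sum_i\epsilon_ih_{ij}\Big)\le e^{9ms_k^2}\;\mathbb E\exp\Big(\frac1m\Big\|\sum_i\epsilon_ih_i\Big\|^2\Big).$$
Write $e^{\|z\|^2/m}=\mathbb Ee^{\sqrt{2/m}\langle\gamma,z\rangle}$ for a standard Gaussian $\gamma$, and use $\cosh t\le e^{t^2/2}$. If $\sum_i\|h_i\|^2\le m/4$, the last expectation above is at most
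$$\det\Big(I-\frac2m\sum_ih_ih_i^\top\Big)^{-1/2}\le\sqrt2.$$
In this case the conditional divergence is at most $\log(1+\chi^2)\le9ms_k^2+1/2$.

Finally, $\sum_i\|h_i\|^2$ is at most the sum of $\|\theta\|^4$ over all links. This sum has at most $m$ independent terms, each at most $L_T^4$. Its mean is at most $CnTM^6\le m/8$ by (B.2). By Hoeffding's inequality it exceeds $m/4$ with probability at most $e^{-\sqrt m}$. On that event, convexity bounds the conditional divergence by half the total squared amplitude, which is at most $2mL_T^2$. The event therefore contributes less than $1/2$. ∎

**Lemma 4 (Concentration).** Let $X$ be $k$-admissible, possibly with one additional probe of strength $s_k$. Then
$$\mathbb P\big(|\log Z(X)-\mathsf F(X)|>ms_k^2\big)\le e^{-\sqrt m}.$$

**Proof.** By rotation invariance in each block, the law of $\log Z(X)$ given $v$ does not depend on $v$. So fix $v$.

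The gradient of $\log Z$ is the posterior mean of the noiseless array. Its norm is at most $2L_T\sqrt m$, and its restriction to any link has norm at most $L_T$. Thus $\log Z$ is $2L_T\sqrt m$-Lipschitz in the noise. Changing one of the at most $m$ random amplitudes changes it by at most $2L_T^2$.

Apply Gaussian concentration given the amplitudes, and McDiarmid's inequality to the conditional mean. A deviation of $u$ has probability at most $4\exp(-cu^2/(mL_T^4))$. Take $u=ms_k^2$. ∎

### B.3 Proof of Proposition 1

We use induction on $k$. Let $X$ be $k$-admissible and write $s=s_k$. Let $Y$ be an additional probe of strength $s$ in block $j\ge k$.

**Step 1: The probe adds little divergence.** We claim that
$$\mathsf F(X,Y)-\mathsf F(X)\le12ms^2.\tag{B.4}$$
For $k=1$ this follows from Lemma 3, since $ms^2\ge1$.

For $k\ge2$, change the links of type $k-1$ into $\mu$-links one at a time, both in $X$ and in $(X,Y)$. At every stage the rows other than the one being changed form a $(k-1)$-admissible collection, because $2s_k\le s_{k-1}$. By the induction hypothesis and Lemma 2, each of $\mathsf F(X)$ and $\mathsf F(X,Y)$ changes in total by at most $ne^{-8K_{k-1}}\le ms^2$. Lemma 3 applies to the final collection, which gives (B.4).

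**Step 2: Small divergence forces small overlap.** The density of $Y$ given $X$, with respect to noise, is $Z(X,Y)/Z(X)$. By (B.4) and Lemma 4, it is at most $e^{14ms^2}$ except with probability $2e^{-\sqrt m}$.

Draw $\tilde v$ from the posterior given $X$ alone. If $Y$ were pure noise, $\langle Y_j,\tilde v_j\rangle$ would be standard normal. Changing measure gives
$$\mathbb P\big(|\langle Y_j,\tilde v_j\rangle|>10s\sqrt m\big)\le2e^{-\sqrt m}+2e^{14ms^2-50ms^2}\le\tfrac12e^{-m^{1/4}}.$$
Under the true law, $\langle Y_j,\tilde v_j\rangle$ equals $\sqrt{sm}\,R_j$ plus an independent standard normal. The left side is therefore at least $\frac12\mathbb P(|R_j|>10\sqrt s)$. This proves (B.3). ∎

### B.4 Finalizing the proof of Theorem 1

Constants in this subsection may depend on $\phi$. Choose $u_0$ with $\Delta:=\phi(0)-\phi(u_0)>0$. Put $\sigma=\Delta/|u_0|$, and note that $\Delta,\sigma\le1$. Set
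$$m=\Big\lfloor \frac dT\Big\rfloor,\qquad A=\frac{4T}{\sigma\Delta},\qquad M=\Big\lceil\frac{400\max\{1,|u_0|\}A}{\Delta}\Big\rceil,\qquad \eta=c\min\{T^{1/2},(\kappa/T)^{1/4}\}.$$
For $T_0$ large, we have $T\le M\le T^2\le\log\log m$. By (B.1), $K_1\le(T+\log^{(T)}d)^3$. So the assumption on $n$ implies (B.2).

**The distributions.** Links of types $k<T$ are $\nu$-links. Links of type $T$ are $\mu$-links under $H_0$ and $\nu$-links under $H_1$. Given $v$, draw $z\in\mathbb R^d$ as follows.

- With probability $1/2$, take block $1$ of an anchor and multiply it by $\eta/(MA)$.
- For each $k\le T$, with probability $1/(2T)$, take blocks $k$ and $k+1$ of a link of type $k$ and multiply them by $\eta/M$. When $k=T$, take block $T$ only.

All other coordinates are zero. Let $y$ be an independent uniform sign and $x=yz$. The loss of $w$ is then $\phi(\langle w,z\rangle)$.

**Moments.** Take a unit vector $u$, and let $r_k$ be the norm of its restriction to blocks $k$ and $k+1$. For a link of type $k$, the second and fourth moments of $\langle u,z\rangle$ are at most $C\eta^2r_k^2$ and $C\eta^4M^2r_k^4$. For an anchor they are at most $C\eta^2/A^2$ and $C\eta^4/A^4$. Since $\sum_kr_k^2\le2$,
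$$\mathbb E\langle u,x\rangle^2\le C\eta^2/T\le1,\qquad\mathbb E\langle u,x\rangle^4\le C\eta^4T\le\kappa,$$
provided the constant in $\eta$ is small enough.

**The optimum under $H_0$.** For any $w$ with blocks $w_k$, put $a_k=\eta\langle w_k,v_k\rangle$ and $a_{T+1}=0$. Define the convex function
$$h(t)=\tfrac12\big(\phi(t)+\phi(-t)\big)-\phi(0)\ge0.$$
By convexity, $\phi(t)\ge\phi(0)+\sigma|t|$ when $t$ and $u_0$ have opposite signs. Since $\phi\ge0$ and $\phi(0)\le1$, it follows that $h(t)\ge(\sigma|t|-1)_+/2$.

The margin on a link of type $k$ is a $\mu_k$-distributed multiple of $a_k-a_{k+1}$, plus an independent centered term. By Jensen's inequality and $\mu_k(\{\pm1\})\ge1/2$, its expected loss is at least $\phi(0)+h(a_k-a_{k+1})/2$. An anchor has expected loss at least $\phi(0)-|a_1|/A$.

Average over types and use the convexity of $h$. With $r=\sigma|a_1|/T$,
$$\mathbb E\phi(\langle w,z\rangle)-\phi(0)\ge-\frac{|a_1|}{2A}+\frac{h(a_1/T)}4\ge\frac{-\Delta r+(r-1)_+}8\ge-\frac\Delta8.$$

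**The optimum under $H_1$.** Take $w_k=(u_0A/\eta)v_k$ for all $k$. Then
$$\|w\|\le C\max\{T,\ T^{7/4}\kappa^{-1/4}\}\le B.$$
All differences $a_k-a_{k+1}$ with $k<T$ vanish. By Lemma 1, every link has expected loss at most $\phi(0)+98|u_0|A/M$. An anchor has expected loss at most $\phi(0)-\Delta+|u_0|/M$. Hence
$$\mathrm{OPT}_B\le\phi(0)-\frac\Delta2+\frac{50|u_0|A}M\le\phi(0)-\frac{3\Delta}8.$$

**Indistinguishability.** A sample of size $n$ can be simulated from $n$ anchors and $n$ links of each type, by the same procedure under both hypotheses. Change the links of type $T$ one at a time. Proposition 1 and Lemma 2 bound the total variation distance between the hypotheses by $ne^{-9K_T}\le1/m$.

The optimal risks under the two hypotheses are separated by $\Delta/4$ for all $v$. So under one of them, any estimator has error at least $\Delta/8$ with probability at least $(1-1/m)/2\ge2/5$. The same then holds for some fixed $v$. ∎

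## C Proof of Theorem 2

### C.1 Reductions and parameters

Replace $\ell(u,y)$ by $(\ell(Bu,y)-\ell(0,y))/B$, and estimate $\mathbb E\ell(0,y)$ by a sample mean. Take $T=\lceil C_1B/\varepsilon\rceil$ with $C_1$ large. It suffices to attain accuracy $O(1/T)$ over the unit ball with probability $0.9$.

Let $r=\log^{(3T+3)}d$. If $r=1$, return the minimum empirical risk. By symmetrization and contraction its expected error is at most $4\sqrt{d/n}$, so $n=CT^2d$ suffices.

From now on assume $r>1$, and run the estimator with $b=\lceil d/r\rceil$. It uses $(T+1)b$ examples, which is within the claimed bound.

**Truncation.** We have $\mathbb P(\|x\|>T\sqrt d)\le T^{-2}$. So truncation changes every risk on the unit ball by at most $1/T$, and it preserves Assumption 1. We work with the truncated law.

By Cauchy–Schwarz, $\mathbb E|\langle u,x\rangle|^3\le\sqrt\kappa\|u\|^3$. Thus, for an independent copy $x'$ and any matrix $Q$,
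$$\mathbb E|x^\top Qx'|^3\le T^3d^{7/4}\|Q\|^3.\tag{C.1}$$

**Smoothing.** Let $\rho$ be the probability density proportional to $(\sin(s/4)/s)^4$. It has a finite first absolute moment, and its Fourier transform is supported in $[-1,1]$. Define
$$f_y(u)=\int\ell(u-s/T,y)\rho(s)\,ds.$$
This function is convex, $1$-Lipschitz, and within $C/T$ of the loss. Its derivative $g_y$ is bounded by $1$ on the real line and has exponential type at most $T$. Bernstein's inequalities for such functions [4] give
$$|g_y^{(k)}(z)|\le T^ke^{T|\mathrm{Im}\,z|}\qquad(k\ge0,\ z\in\mathbb C).\tag{C.2}$$
In particular, $\mathcal L$ is $1$-Lipschitz and $T$-smooth.

**Acceleration.** For a convex $\beta$-smooth $F$, $T$ accelerated steps from the origin give
$$F(w_T)\le F(u)+\frac{2\beta\|u\|^2}{(T+1)^2}\qquad\text{for every }u.$$
This is [2, Theorem 4.4]. It is stated there for a minimizer $u$, but its telescoping inequality holds for every comparator; see also [17]. We use $\beta=T+1$. The momentum coefficients lie in $[0,1]$, so (4.1) holds with $\sum_s|c_{ts}|\le4^T$.

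Let $\mathcal L^*=\min_{\|w\|\le1}\mathcal L(w)$. Comparing with a constrained minimizer gives $F_\lambda(w_T)\le\mathcal L^*+2/T$ for every $\lambda$ in the grid.

The constrained problem has a Lagrange multiplier $\lambda^*\in[0,1]$, because $\mathcal L$ is $1$-Lipschitz. It satisfies $F_{\lambda^*}\ge\mathcal L^*$ everywhere. A grid point $\lambda\in[\lambda^*,\lambda^*+1/T]$ then has $F_\lambda\ge\mathcal L^*-1/(2T)$ everywhere. Therefore
$$\big|\max_\lambda F_\lambda(w_T)-\mathcal L^*\big|\le2/T.\tag{C.3}$$
It remains to analyze $\widehat F_\lambda$ for a fixed $\lambda$.

**Parameters.** Put $\tau_{-1}=\exp^{(T)}(r)\ge32^Tr$ and $\tau_t=\exp^{(2)}(\tau_{t-1})$. Then $\tau:=\tau_{T-1}=\log^{(3)}d$ and $R=\tau^4$. In this appendix, set
$$A=e^{TR},\qquad\Gamma=A^{10}.$$
Since $T\le\tau$ and $\tau$ is large, $e^{2\Gamma^5}d^{-1/8}\le A^{-2T-5}$.

By (C.2), $\tilde g_y:=g_y\circ\Pi$ is bounded by $A$ and is $TA$-Lipschitz. Also, $f_y\circ\Pi$ is $A$-Lipschitz.

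### C.2 A central limit theorem with fewer summands than dimensions

Let $\mathsf W_1$ denote the Wasserstein distance with Euclidean cost.

**Lemma 5.** Let $\Gamma$ exceed an absolute constant, $d\ge2\Gamma^6$ and $d/\Gamma\le b\le d$. Let $V_1,\dots,V_b$ be i.i.d. centered vectors in $\mathbb R^{2d}$ with
$$\|V_1\|\le\Gamma\sqrt d,\qquad\mathbb E|\langle V_1,V_2\rangle|^3\le\Gamma d^{7/4}.$$
Let $0\preceq\Sigma\preceq\Gamma I$, and let $\gamma$ be an independent standard Gaussian. Then
$$\mathsf W_1\Big(\frac1b\sum_jV_j+\frac\gamma{\sqrt d},\ N\Big(0,\frac\Sigma b+\frac Id\Big)\Big)\le\frac{\Gamma^2\|\mathrm{Cov}\,V_1-\Sigma\|_F}{\sqrt d}+e^{\Gamma^5}d^{-1/8}.$$

**Proof.** Fix a $1$-Lipschitz test function $h$. Replace the $V_j$ one at a time by independent $U_j\sim N(0,\Sigma)$, conditioning on the other summands.

Let $\Lambda_V,\Lambda_U$ be the densities of $\gamma+\sqrt d\,V_1/b$ and $\gamma+\sqrt d\,U_1/b$ with respect to the law of $\gamma$. By the Gaussian Poincaré inequality, $\mathrm{Var}\,h(z+\gamma/\sqrt d)\le1/d$ for every $z$. So one replacement changes the expectation of $h$ by at most $d^{-1/2}\|\Lambda_V-\Lambda_U\|_2$. All $b$ replacements change it by at most $\sqrt d\,\|\Lambda_V-\Lambda_U\|_2$.

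Put $q=d/b^2\le\Gamma^2/d$. The Hermite expansion gives
$$\|\Lambda_V-\Lambda_U\|_2^2=\sum_{k\ge2}\frac{q^k}{k!}\big\|\mathbb EV_1^{\otimes k}-\mathbb EU_1^{\otimes k}\big\|_F^2.$$
The term $k=2$ equals $q^2\|\mathrm{Cov}\,V_1-\Sigma\|_F^2/2$. For $k\ge3$, the squared norm is at most $2\mathbb E\langle V_1,V_2\rangle^k+2\mathbb E\langle U_1,U_2\rangle^k$.

Since $q|\langle V_1,V_2\rangle|\le\Gamma^4$,
$$\sum_{k\ge3}\frac{q^k}{k!}\mathbb E\langle V_1,V_2\rangle^k\le e^{\Gamma^4}q^3\Gamma d^{7/4}\le\Gamma^7e^{\Gamma^4}d^{-5/4}.$$
The odd moments of $\langle U_1,U_2\rangle$ vanish, and its even moments are largest when $\Sigma=\Gamma I$. The corresponding Gaussian sum is therefore at most
$$(1-q^2\Gamma^2)^{-d}-1-dq^2\Gamma^2\le2\Gamma^{12}d^{-2}.$$
Combine these bounds and apply Kantorovich duality. ∎

### C.3 Tracking the iterates

Call $N$ *circular* if $N=N'+iN''$, with $N',N''$ i.i.d. centered real Gaussian vectors.

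**Lemma 6.** On an extension of the probability space there are jointly circular $N_0,\dots,N_{T-1}$ such that, for every $t<T$,
$$\mathrm{Cov}(\mathrm{Re}\,N_t)\preceq(\tau_t/d)I,\qquad\mathbb E\|G_t-\nabla\mathcal L(w_t)-N_t\|\le4A^{-7}.$$

**Proof.** We construct the $N_t$ in order, keeping each independent of later batches. Let $\delta_t$ be the largest of the expected errors up to time $t$, with $\delta_{-1}=0$. Put
$$E_t=\sum_{s<t}c_{ts}N_s,\qquad W_t^\circ=w_t+E_t,\qquad C_t=\mathrm{Cov}(\mathrm{Re}\,E_t).$$
Then $\mathbb E\|W_t-W_t^\circ\|\le4^T\delta_{t-1}$ and $\|C_t\|\le16^T\tau_{t-1}/d$. For each truncated $x$, the real and imaginary parts of $E_t^\top x$ have variance at most
$$\upsilon_t:=16^TT^2\tau_{t-1}\le\tau^2.$$
Below, $\mathbb E_x$ averages over a fresh example. Assumption 1 gives $\|\mathbb E_x[\psi x]\|^2\le\mathbb E_x|\psi|^2$ for any complex function $\psi$ of the example.

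**Step 1: Replacing $W_t$ by $W_t^\circ$.** Keep the same batch, weights and added noise. Given the past, the change in $G_t$ has mean of norm at most $TA\|W_t-W_t^\circ\|$. Its total variance is at most $2(T^2d/b)(TA)^2\|W_t-W_t^\circ\|^2$. Since $d/b\le r$, its expected norm is at most
$$3T^2A\sqrt r\cdot4^T\delta_{t-1}\le A^2\delta_{t-1}.$$

**Step 2: The conditional mean.** After the replacement, the conditional mean of $G_t$ is $\mathbb E_x[\tilde g_y(W_t^{\circ\top}x)x]$.

We first remove the clipping. With $J=\mathrm{Im}(E_t^\top x)$, this changes the scalar coefficient by at most $2e^{T|J|}\mathbf 1\{|J|>R\}$. Take $p=(2T+6)T$ and bound the indicator by $e^{p(|J|-R)}$. The resulting $L^2$ error is at most
$$3\exp\big(-pR+(T+p)^2\upsilon_t\big)\le A^{-2T-5}.\tag{C.4}$$

Next expand $g_y$ in its Taylor series at the real point $\langle w_t,x\rangle$. This gives
$$\mathbb E_x[g_y(W_t^{\circ\top}x)x]=\nabla\mathcal L(w_t)+\nabla^2\mathcal L(w_t)E_t+D_t,$$
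where $D_t$ collects the terms of degree at least two. By Wick's formula for circular Gaussians,
$$\mathbb E\big[(E_t^\top x)^k\,\overline{(E_t^\top x')^l}\big]=\mathbf 1\{k=l\}\,k!\,(2x^\top C_tx')^k.\tag{C.5}$$
The series converge absolutely by (C.2) and the boundedness of $x$. Since $|2x^\top C_tx'|\le2\upsilon_t$,
$$\mathbb E\|D_t\|^2\le\sum_{k\ge2}\frac{T^{2k}}{k!}\,\mathbb E\big[|2x^\top C_tx'|^k\,|\langle x,x'\rangle|\big]\le4T^4e^{2T^2\upsilon_t}\,\mathbb E\big[(x^\top C_tx')^2\,|\langle x,x'\rangle|\big].$$
By Hölder's inequality and (C.1), the last expectation is at most $T^3d^{7/4}\|C_t\|^2$. Hence $\mathbb E\|D_t\|^2\le\Gamma d^{-1/4}$.

**Step 3: The fluctuation.** View $\zeta\tilde g_y(W_t^{\circ\top}x)x$ as a vector in $\mathbb R^{2d}$. Since $\mathbb E\zeta^2=0$ and $|\zeta|^2=2$, its conditional second-moment matrix is $\mathrm{diag}(S,S)$, where
$$S=\mathbb E_x\big[|\tilde g_y(W_t^{\circ\top}x)|^2xx^\top\big].$$
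Let $\bar S=\mathbb ES$. By (C.2), $\bar S\preceq2e^{2T^2\upsilon_t}I$. This bound does not involve the clipping level.

The derivative of $S$ with respect to $\mathrm{Re}\,E_t$, or to $\mathrm{Im}\,E_t$, is a tensor $\mathbb E_x[\psi\,x^{\otimes3}]$ with $|\psi|\le2TA^2$. Its squared Frobenius norm is at most $4T^2A^4\,\mathbb E|\langle x,x'\rangle|^3$. Apply the Gaussian Poincaré inequality to each entry and use (C.1):
$$\mathbb E\|S-\bar S\|_F^2\le8T^5A^4d^{7/4}\|C_t\|\le\Gamma d^{3/4}.$$

Now center the summands. This changes their second-moment matrix by at most $A^2$ in Frobenius norm. The centered summands have norm at most $3AT\sqrt d$. Centering multiplies the $L^3$ norm of their inner product by at most $4$, by Jensen's inequality. So by (C.1), its third absolute moment is at most $64(2A^2)^3T^3d^{7/4}\le\Gamma d^{7/4}$.

Apply Lemma 5 conditionally on the past, with $\Sigma=\mathrm{diag}(\bar S,\bar S)$. It couples the fluctuation, including the added noise, to a circular vector $\Xi_t$ with
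$$\mathrm{Cov}(\mathrm{Re}\,\Xi_t)=\bar S/b+I/d.$$
The expected coupling error is at most $2e^{\Gamma^5}d^{-1/8}$. The conditional law of $\Xi_t$ is deterministic, so $\Xi_t$ is independent of the past.

**Step 4: Closing the induction.** Set $N_t=\nabla^2\mathcal L(w_t)E_t+\Xi_t$. The Hessian is real, so joint circularity is preserved. Since $2T^2\upsilon_t\le\tau_{t-1}^2$,
$$d\,\|\mathrm{Cov}(\mathrm{Re}\,N_t)\|\le\upsilon_t+2re^{2T^2\upsilon_t}+1\le\tau_{t-1}^2+2\tau_{t-1}e^{\tau_{t-1}^2}+1\le\tau_t.$$
Steps 1–3 give $\delta_t\le A^2\delta_{t-1}+2A^{-2T-5}$. Therefore $\delta_{T-1}\le4A^{-7}$. ∎

### C.4 Finalizing the proof of Theorem 2

Define $E_T,W_T^\circ,C_T,\upsilon_T$ as in the proof of Lemma 6. That lemma gives
$$\mathbb E\|W_T-W_T^\circ\|\le A^{-6},\qquad\mathbb E\|W_T^\circ\|^2\le16^T+2\tau^2\le A.$$

We pass from the batch average in $\widehat F_\lambda$ to $\mathcal L(w_T)$ in four steps. Each has expected absolute error at most $A^{-2}$.

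1. Replace $W_T$ by $W_T^\circ$. The error is at most $A\cdot A^{-6}$.
2. Replace the batch average by $\mathbb E_x$. The error is at most $(C+A^{3/2})/\sqrt b$.
3. Remove the clipping. Integrating (C.2) along a vertical segment shows that (C.4) applies again.
4. Replace $\mathbb E_xf_y(W_T^{\circ\top}x)$ by $\mathcal L(w_T)$. By (C.2) and (C.5), the mean squared error is at most $2e^{2T^2\upsilon_T}\,\mathbb E|x^\top C_Tx'|\le\Gamma d^{-1/2}$.

For the quadratic term, with probability at least $1-2/A$ we have $\|W_T-W_T^\circ\|\le A^{-5}$ and $\|W_T^\circ\|\le A$. On this event,
$$|W_T^\top W_T-W_T^{\circ\top}W_T^\circ|\le3A^{-4}.$$
Circularity gives
$$\mathbb E\big|W_T^{\circ\top}W_T^\circ-\|w_T\|^2\big|^2=8\,w_T^\top C_Tw_T+8\|C_T\|_F^2\le\Gamma/d.$$

By Markov's inequality, $|\widehat F_\lambda-F_\lambda(w_T)|\le6/A\le1/T$ with probability at least $1-7/A$. A union bound over the $T$ values of $\lambda$, together with (C.3), completes the proof. ∎

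## D Proof of Corollary 1

For fixed $T,J,\varepsilon,B$ and all large $d$,
$$(T+\log^{(T)}d)^{70}\le\log^{(T-1)}d,\qquad C(B/\varepsilon)^2\log^{(J+1)}d\le\log^{(J)}d.$$
Part (b) now follows from Theorems 1 and 2, since $\kappa\ge B^3$ permits $T=\lfloor cB\rfloor$.

For (a), take $\phi(u)=|1-u|$, so that $\phi(y\langle w,x\rangle)=|y-\langle w,x\rangle|$. Dividing labels and weights by $B$ gives a problem over the unit ball and divides the optimum by $B$. Apply Theorem 1 with $B=c/\varepsilon$, and Theorem 2 with $B=1$. For general $\kappa\ge1$, the same arguments apply with $T=\lfloor cB^{4/7}\rfloor$.

For the upper bound in (c), take $\varepsilon=C'/\log^*d$, with $C'$ large enough that Theorem 2 uses at most $\frac12\log^*d$ logarithms. The iterated logarithm then exceeds $C\varepsilon^{-2}$ for large $d$. So $n^*\le d$.

For the lower bound in (c), apply Theorem 1 with $\kappa=1$, $T=\log^*d$ and $B=CT^{7/4}$. After rescaling, accuracy $c/B$ fails with probability at least $2/5$ when given $n_0=\lfloor d/(T+1)^{70}\rfloor$ examples.

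Put $p=n_0/(100d)$, and replace each example by $(0,0)$ with probability $1-p$. This preserves Assumption 1 and multiplies the optimum by $p$. A sample of size $d$ from the new law uses more than $n_0$ original examples with probability at most $1/100$. An estimator with accuracy $cp/B$ for the new law would thus contradict Theorem 1, because $1/3+1/100<2/5$. Finally, $cp/B\ge T^{-72}$ for large $d$. ∎
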